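\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\lVert #1\rVert_\infty}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\DynReg}{DynReg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

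\begin{document}

\title[Exact regret asymptotics with imperfect feedback]{Exact Regret Asymptotics for Online Non-Convex Optimization with Imperfect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax regret of online non-convex optimization with inexact loss models, including logarithmic factors and leading constants. For Lipschitz losses on a convex body in $\R^n$ and unbiased models with noise level $\sigma$, the optimal static regret is asymptotic to $\chi\sigma\sqrt{nT\log T}$. Under a variation budget $V=T^\nu$, $0<\nu<1$, the optimal dynamic regret is asymptotic to $(\chi n\sigma^2T^2V\log(T/V))^{1/3}$. Here $\chi=1$ if the losses are fixed in advance, and $\chi=2$ if they may react to past models. The formulas extend to biased models, to growing variance, and to diffusive drift, for which the dynamic regret is polynomially smaller. A single anytime policy, built from dual averaging over tapered windows, attains all of them while knowing only the action set.
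\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the following repeated decision problem:
\begin{enumerate}
\item At stage $t=1,2,\dots$, a learner draws an action $x_t$ from a convex body $\K\subset\R^n$.
\item The learner pays $\ell_t(x_t)$, where $\ell_t$ is Lipschitz but need not be convex, and is then shown a noisy model $\hat\ell_t$ of the function $\ell_t$.
\end{enumerate}
For convex losses with noisy gradients, the regret against the best fixed action is of order $T^{1/2}$ \cite{Zin}. The regret against the best sequence of actions is of order $T^{2/3}V^{1/3}$, where $V$ bounds the variation of the losses over time \cite{BGZ}. Without convexity, but with exact models, Hedge achieves static regret $O(\sqrt{T\log T})$ \cite{MM,KBTB}, and the logarithm can be removed by chaining \cite{CGGG} or by linear perturbations \cite{SN}.

H\'eliou, Martin, Mertikopoulos and Rahier \cite{HMMR} introduced the non-convex framework with inexact models that we study. For unbiased models, their two main theorems state that dual averaging has static regret $\tilde O(T^{1/2})$ and dynamic regret $\tilde O(T^{2/3}V^{1/3})$. These bounds scale with the size of the whole model, however small its error is, and the second needs a learning rate tuned to $V$. The second is also incorrect for the algorithm it concerns (Example~\ref{ex:fail}), although the restarts of \cite{BGZ} recover its rate.

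\para{Our contributions and related work}
The exponents above cannot be lowered, but the lower bounds that show this come from convex problems. They leave open whether the logarithms are needed, how the dimension enters, and whether an adversary gains from seeing the learner's models. We settle these questions by computing the minimax regret to first order.
\begin{enumerate}
\item We find the exact asymptotics of the static regret (Theorem~\ref{thm:stat}). They depend on the dimension and on the error of the models, and not on the size or the Lipschitz constant of the losses. Adaptive losses cost a factor of exactly $2$.
\item We find the exact asymptotics of the dynamic regret (Theorem~\ref{thm:dyn}). Adaptive losses now cost a factor of exactly $2^{1/3}$. The theorem covers a family of variation measures; for diffusive drift, the rate improves from $T^{2/3}V^{1/3}$ to $\sqrt{TV}$, up to an explicit logarithmic factor.
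\item We attain all these values with one policy that is not told the horizon, the variation, the noise level, the bias or the type of adversary (Theorem~\ref{thm:free}).
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
& Static regret & Dynamic regret\\
\midrule
Earlier upper bounds \cite{HMMR,BGZ} & $\tilde O(T^{1/2})$ & $\tilde O(T^{2/3}V^{1/3})$\\
Earlier lower bounds (convex case) & $\Omega(T^{1/2})$ & $\Omega(T^{2/3}V^{1/3})$\\
\midrule
\textbf{Oblivious losses} & $\sigma\sqrt{nT\log T}$ & $(n\sigma^2T^2V\log(T/V))^{1/3}$\\
\textbf{Adaptive losses} & $2\sigma\sqrt{nT\log T}$ & $(2n\sigma^2T^2V\log(T/V))^{1/3}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Unbiased models with noise level $\sigma$, and $V=T^\nu$ with $0<\nu<1$. The last two rows are proved here; each entry is the minimax value up to a factor $1+o(1)$.}
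\end{table}

The closest exact results that we know of are the asymptotic minimax regret for finitely many experts \cite{CFHHSW} and the minimax sup-norm risk in nonparametric regression, due to Korostelev \cite{Kor} and Donoho \cite{Don}. Our window has the shape of Korostelev's kernel, and our oblivious lower bounds hide a bump among many candidates, as in that literature. The adaptive lower bounds need different constructions and are the main technical contribution. Weighted regret and overlapping copies of a learner are familiar from \cite{BM,HS}. Our random linear tilt borrows from perturbed-leader methods \cite{AGH,SN} and is analyzed by Gaussian smoothing \cite{ALST}; Gaussian-perturbed exponential weights also appear in \cite{VBRS}.

Adaptive guarantees, up to constants or logarithms, are known for noisy experts \cite{WHL,MEH} and for convex losses \cite{Agg}. Later work on non-convex losses has mostly treated bandit feedback \cite{HMMR2,NGV,EG}, which we do not address. As in \cite{KBTB,HMMR}, we assume that the learner can sample from Gibbs densities, and we make no claim about computational cost.

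\section{Setup and preliminaries}

\subsection{The model}
The set $\K\subset\R^n$ is compact and convex, with nonempty interior and Euclidean diameter $D$. We put $w=\sqrt n\,D$.

\begin{assumption}\label{asm}
For some $R,L>0$, every $\ell_t$ is $L$-Lipschitz and satisfies $\sn{\ell_t}\le R$.
\end{assumption}

The learner draws $x_t$ from a mixed strategy $\pi_t$, chosen on the basis of its past actions and the past models. We write $\ip f\pi=\int f\,d\pi$ and identify a strategy with its density when it has one.

\subsection{Measures of regret}
The static and dynamic regret are
\[
\Reg(T)=\sum_{t=1}^T\ip{\ell_t}{\pi_t}-\min_{\K}\sum_{t=1}^T\ell_t,
\qquad
\DynReg(T)=\sum_{t=1}^T\Bigl[\ip{\ell_t}{\pi_t}-\min_{\K}\ell_t\Bigr].
\]
From now on, sums over $t$ run from $1$ to $T$ unless indicated otherwise. For $\gamma\in(0,1]$, we say that the losses have \emph{$\gamma$-variation at most $V$} if
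\begin{equation}\label{eq:var}
\E\sum_{t=1}^{T-s}\sn{\ell_{t+s}-\ell_t}\le Vs^\gamma\qquad\text{for all }1\le s<T.
\end{equation}
For $\gamma=1$, the case $s=1$ implies the others, so this is the variation budget of \cite{BGZ,HMMR}. Smaller values of $\gamma$ describe changes that partly cancel. For instance, if the losses are Lipschitz in a parameter that performs a centered random walk with steps of size $v$, then \eqref{eq:var} holds with $\gamma=1/2$ and $V=O(vT)$.

\subsection{Feedback models}
Let $\F_t$ contain everything determined before the draw of $x_t$ and $\hat\ell_t$, including $\ell_t$ and $\pi_t$. The models are bounded, jointly measurable random functions. Following \cite{HMMR}, we assume
\begin{equation}\label{eq:model}
\hat\ell_t=\ell_t+b_t+z_t,\qquad \sn{b_t}\le B_t,\qquad
\E[z_t\mid\F_t]=0,\qquad \E[\sn{z_t}^2\mid\F_t]\le\sigma_t^2,
\end{equation}
where $b_t$ is $\F_t$-measurable and $B_t,\sigma_t$ are deterministic.

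An environment is a rule for generating losses and models that satisfy Assumption~\ref{asm} and \eqref{eq:model}. It is \emph{oblivious} ($\chi=1$) if the losses are deterministic; the errors may still depend on the past. It is \emph{adaptive} ($\chi=2$) if $\ell_t$ may depend on past actions, past models and private randomness. We write $\Reg^*_\chi(T)$ for the infimum over policies of the supremum of $\E\Reg(T)$ over environments of type $\chi$. We define $\DynReg^*_\chi(T)$ likewise, over environments that also satisfy \eqref{eq:var}.

Our propositions allow arbitrary $\sigma_t$ and $B_t$. Our theorems use power laws, as in \cite{HMMR}:
\begin{equation}\label{eq:power}
\sigma_t=\sigma t^\mu,\qquad B_t=Bt^{-\beta},\qquad
\sigma>0,\quad 0\le\mu<\tfrac12,\quad B\ge0,\quad\beta>0.
\end{equation}
We put $S_1=\sum_t\sigma_t$ and $S_2=\sum_t\sigma_t^2$. Limits are taken as $T\to\infty$, with $\K$, $L$, $R$ and all exponents and prefactors fixed; $a\sim b$ means $a/b\to1$.

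\section{Tilted strategies and windowed dual averaging}

\subsection{Full vs.\ limited memory}
The Hedge variant of dual averaging plays a density proportional to $\exp(-\eta_t\sum_{t'<t}\hat\ell_{t'})$. It weighs old and recent models equally, and so it cannot follow a moving minimizer. This obstacle is known in the convex case \cite{JC}.

\begin{example}\label{ex:fail}
Let $\K=[0,1]$, let $T$ be even and let the models be exact. Take $\ell_t(x)=x$ for $t\le T/2$ and $\ell_t(x)=-x$ afterwards, so the variation is $2$. Every partial sum of the losses is a nonnegative multiple of $x$. Hence, for any positive learning rates, the density played is nonincreasing and has mean at most $1/2$. Each stage of the second half then contributes at least $1/2$ to the dynamic regret, so $\DynReg(T)\ge T/4$. This contradicts \cite[Theorem~2]{HMMR}, whose proof applies the static bound on windows at whose start the score is not zero.
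\end{example}

\subsection{Formal construction of the algorithm}
We make two changes. First, we add a random linear function to the score. For $\eta>0$, $\lambda\ge0$, a bounded score $y\colon\K\to\R$ and a standard Gaussian vector $g\in\R^n$, let
\[
p_{y,g}(x)\propto\exp\bigl(\eta[y(x)+\lambda\,g\cdot x]\bigr),
\qquad Q_{\eta,\lambda}(y)=\E_g\,p_{y,g}.
\]
The tilt makes the strategy stable under Lipschitz changes of the score, which leaves $\eta$ free to be tuned to the noise alone. Given deterministic weights $a_t\ge0$, \emph{weighted dual averaging} is
\begin{equation}\label{eq:DA}\tag{DA}
y_1=0,\qquad p_t=Q_{\eta,\lambda}(y_t),\qquad y_{t+1}=y_t-a_t\hat\ell_t.
\end{equation}

Second, we average time shifts of \eqref{eq:DA}. A \emph{window} of width $h\ge1$ is a probability vector $(k_s)_{s\in\Z}$ supported in $(-h,h)$. For each \emph{anchor} $c\in\Z$, let $p^c_t$ be given by \eqref{eq:DA} with weights $a_t=k_{t-c}$ and learning rate $\eta_c$. Algorithm~\ref{alg} plays $\pi_t=\sum_ck_{t-c}\,p_t^c$.

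\begin{algorithm}[h]
\caption{Windowed dual averaging}\label{alg}
\begin{algorithmic}[1]
\Require window $k$; learning rates $\eta_c>0$; tilt $\lambda>0$
\For{$t=1,2,\dots$}
\State draw $s$ from $k$ and set $c\gets t-s$
\State set $y\gets-\sum_{t'=1}^{t-1}k_{t'-c}\,\hat\ell_{t'}$
\State draw $x_t$ from $Q_{\eta_c,\lambda}(y)$ and observe $\hat\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The optimal windows are
\begin{equation}\label{eq:window}
k_s\propto\kappa_s,\qquad
\kappa_s=\begin{cases}
(1-|s/h|^\gamma)_+&\text{if }\chi=1,\\
(1-|s/h|^\gamma)_+\,\mathbf 1\{s\ge0\}&\text{if }\chi=2.
\end{cases}
\end{equation}

\section{Exact regret bounds}

\subsection{Static regret guarantees}
All our upper bounds come from one inequality. For $\delta\in(0,1)$, let $H=n\log(1/\delta)$ and let $q_x$ be the uniform distribution on $x+\delta(\K-x)$. These comparators go back to \cite{BK,KBTB}.

\begin{proposition}\label{prop:template}
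Let $\lambda>0$. For every random point $X\in\K$, the strategies \eqref{eq:DA} satisfy
\begin{align*}
\E\sum_ta_t\bigl[\ip{\hat\ell_t}{p_t}+B_t-\ell_t(X)\bigr]
&\le\frac H\eta+\frac\eta2\sum_ta_t^2(\sigma_t^2+2B_t^2)+\mathcal N\\
&\quad+w\Bigl(\lambda+\frac{L^2}\lambda\sum_ta_t^2\Bigr)+\sum_ta_t(2B_t+\delta LD),
\end{align*}
where $\mathcal N=\E\sum_ta_t\ip{z_t}{q_X}$. We always have $\mathcal N\le(2H\sum_ta_t^2\sigma_t^2)^{1/2}$, and $\mathcal N=0$ if $X$ is $\F_t$-measurable whenever $a_t>0$.
\end{proposition}

We call $\ip{\hat\ell_t}{p_t}+B_t$ the \emph{charged loss}. By \eqref{eq:model}, its expectation is at least that of $\ip{\ell_t}{p_t}$.

\begin{theorem}\label{thm:stat}
Under \eqref{eq:power}, for $\chi\in\{1,2\}$,
\begin{equation}\label{eq:stat}
\Reg^*_\chi(T)\sim\chi\sqrt{(1-2\mu)\,nS_2\log T}+2\sum_tB_t.
\end{equation}
Both values are attained by \eqref{eq:DA} with $a_t\equiv1$ and the same tuning.
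\end{theorem}

Thus any fixed amount of noise forces the factor $\sqrt{\log T}$, which is absent with exact models. The factor $\chi=2$ comes from the term $\mathcal N$. A corresponding term appears in the proof of \cite[Theorem~1]{HMMR}, and our lower bound shows that it cannot be avoided. In that construction the models look exactly like pure noise, while the true cumulative loss is about twice the observed one.

\subsection{Dynamic regret guarantees}
We compare the copy anchored at $c$ with a minimizer of $\ell_c$. Against adaptive losses, this minimizer may be correlated with the noise before stage $c$. This is why the second window in \eqref{eq:window} is one-sided.

\begin{proposition}\label{prop:dyn}
Assume \eqref{eq:var}, and let $k$ be a window of width $h$. Suppose that the losses are oblivious, or that $k_s=0$ for all $s<0$. Then Algorithm~\ref{alg} satisfies
\begin{align*}
\E\DynReg(T)&\le\sum_{1-h<c<T+h}\Bigl[\frac H{\eta_c}+\frac{\eta_c}2\sum_tk_{t-c}^2(\sigma_t^2+2B_t^2)\Bigr]
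+V\sum_sk_s|s|^\gamma+2\sum_tB_t\\
&\quad+(T+2h)\,w\Bigl(\lambda+\frac{L^2\|k\|_2^2}\lambda\Bigr)+\delta LDT+2Rh.
\end{align*}
If the losses are oblivious, $\gamma=1$ and $k$ is symmetric, the term $2Rh$ can be dropped.
\end{proposition}

\begin{theorem}\label{thm:dyn}
Assume \eqref{eq:power}. Let $\gamma\in(0,1]$, $\beta\ge1-\gamma$ and $V=V_0T^\nu$, where $V_0>0$ and
\begin{equation}\label{eq:range}
\tfrac23(1-\gamma)(1+\mu)<\nu<1-2\gamma\mu.
\end{equation}
If $\chi=\gamma=1$, the value $\nu=0$ is also allowed. Then
\begin{equation}\label{eq:dyn}
\DynReg^*_\chi(T)\sim
\Bigl[\chi\,\frac{\gamma+1}{2\gamma^2}\,(1-\nu-2\gamma\mu)\,nS_1^2\log T\Bigr]^{\frac\gamma{2\gamma+1}}V^{\frac1{2\gamma+1}}+2\sum_tB_t.
\end{equation}
This value is attained by Algorithm~\ref{alg} with the window \eqref{eq:window}.
\end{theorem}

\begin{corollary}
For unbiased models with $\sigma_t\equiv\sigma$, we have:
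\begin{enumerate}
\item If $\gamma=1$ and $0<\nu<1$, then $\DynReg^*_\chi(T)\sim(\chi n\sigma^2T^2V\log(T/V))^{1/3}$.
\item If $\gamma=\frac12$ and $\frac13<\nu<1$, then $\DynReg^*_\chi(T)\sim(3\chi n\log(T/V))^{1/4}\sqrt{\sigma TV}$.
\end{enumerate}
\end{corollary}

The lower bounds explain the two constants. An oblivious adversary gradually improves one hidden action and then gradually withdraws the improvement. The learner must fail to locate this action from the evidence of both phases together. An adaptive adversary improves many actions at once, and continues only with those whose noise happens to conceal the improvement. Only the second phase then yields evidence. The difficulty is to withdraw the abandoned actions unnoticed, which we do by hiding them among decoys with correlated noise.

\begin{remark}
The lower bounds for $\chi=1$ hold even for a learner who is shown all $T$ models in advance. Against oblivious losses, access to future models therefore does not change the minimax regret to first order.
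\end{remark}

\begin{remark}
For adaptive losses with bounded variation ($\gamma=1$, $\nu=0$), the term $2Rh$ has the same order as the first term of \eqref{eq:dyn}. In this boundary case our proofs give the order of the regret, with its logarithm, but not the constant.
\end{remark}

\section{Application to learning with unknown parameters}\label{sec:free}

Consider three families of policies: \eqref{eq:DA} with $a_t\equiv1$, and Algorithm~\ref{alg} with either window in \eqref{eq:window} and $\eta_c=\eta(c+h)^{-\mu}$. In each family, for every integer $m\ge1$ and every $\mathbf i\in\Z^5$, take the policy with
\[
(\log\eta,\log\lambda,\log h,\mu,\gamma)=\mathbf i/m,
\]
provided that $h\ge1$, $\mu\ge0$ and $0<\gamma\le1$. Give it a prior weight proportional to $m^{-2}\prod_{l=1}^5(1+|\mathbf i_l|)^{-2}$. Write $\pi^j_t$ and $v_j$ for the strategy and the prior weight of the $j$-th policy. We combine these policies by Hedge with a self-tuned rate, in the manner of \cite{REGK}:
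\begin{equation}\label{eq:master}
\pi_t\propto\sum_jv_j\exp\Bigl(-\eps_t\sum_{t'<t}\ip{\hat\ell_{t'}}{\pi^j_{t'}}\Bigr)\pi_t^j,
\qquad
\eps_t=\Bigl(1+\sum_{t'<t}\sn{\hat\ell_{t'}}^2\Bigr)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:free}
The policy \eqref{eq:master} depends only on $\K$. For both values of $\chi$ and all parameters covered by Theorem~\ref{thm:stat}, its worst-case expected static regret is $(1+o(1))\Reg^*_\chi(T)$. For all parameters covered by Theorem~\ref{thm:dyn}, its worst-case expected dynamic regret is $(1+o(1))\DynReg^*_\chi(T)$.
\end{theorem}

\appendix

\section{Basic properties of the tilted mirror map}

Define the potential and its first-order remainder by
\[
\Phi(y)=\frac1\eta\,\E_g\log\Bigl(\frac1{\operatorname{vol}\K}\int_\K e^{\eta[y(x)+\lambda g\cdot x]}\,dx\Bigr),
\qquad
\mathcal R(y,f)=\Phi(y+f)-\Phi(y)-\ip f{Q_{\eta,\lambda}(y)}.
\]

\begin{lemma}\label{lem:pot}
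For all bounded functions $y,f$ and all $x\in\K$:
\begin{enumerate}
\item[(a)] $\Phi(0)\le\lambda w$ and $\Phi(y)\ge\ip y{q_x}-H/\eta$.
\item[(b)] $\mathcal R(y,f)\le\frac\eta2\sn f^2$.
\item[(c)] If $\lambda>0$ and $f_0$ is $L_0$-Lipschitz, then $\mathcal R(y,f_0+f)\le L_0^2w/\lambda+\eta\sn f^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x_0\in\K$. Then $\Phi(0)\le\lambda\E\max_{x}g\cdot(x-x_0)\le\lambda D\,\E\|g\|_2\le\lambda w$. For the second part of (a), restrict the integral to the support of $q_x$, whose relative volume is $\delta^n=e^{-H}$. Then apply Jensen's inequality and $\E g=0$.

The map $r\mapsto\Phi(y+rf)$ has first derivative $\ip f{Q_{\eta,\lambda}(y+rf)}$ and second derivative $\eta\,\E_g\Var_{p_{y+rf,g}}(f)$. Taylor's formula gives (b).

For (c), fix any bounded score $y'$, and let $\bar x(g)$ and $\Gamma(g)$ be the mean and covariance matrix of $p_{y',g}$. The Jacobian of $\bar x$ is $\eta\lambda\Gamma$, so Gaussian integration by parts gives
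\[
\eta\lambda\,\E\tr\Gamma(g)=\E\,g\cdot(\bar x(g)-x_0)\le w.
\]
A variance is half the mean squared difference of two independent copies, so $\Var(f_0)\le L_0^2\tr\Gamma$. Hence
\[
\eta\,\E_g\Var(f_0+f)\le2\eta\,\E_g[\Var(f_0)+\Var(f)]\le2L_0^2w/\lambda+2\eta\sn f^2
\]
at every score $y'$, and Taylor's formula gives (c).
\end{proof}

\section{Regret derivations}

Every upper bound in this appendix is proved with the charged loss in place of $\ip{\ell_t}{\pi_t}$. We use this in Section~\ref{app:free} to avoid paying for the bias a second time.

\subsection{Basic bounds}

\begin{proof}[Proof of Proposition~\ref{prop:template}]
The score $y_t'=y_t-a_t(\ell_t+b_t)$ is $\F_t$-measurable, and $y_{t+1}=y_t'-a_tz_t$. By Lemma~\ref{lem:pot}(b) and then (c),
\begin{align*}
\E[\Phi(y_{t+1})\mid\F_t]&\le\Phi(y'_t)+\tfrac\eta2a_t^2\sigma_t^2\\
&\le\Phi(y_t)-a_t\ip{\ell_t+b_t}{p_t}+a_t^2\bigl[L^2w/\lambda+\tfrac\eta2(\sigma_t^2+2B_t^2)\bigr].
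\end{align*}
Take expectations and sum, using $\E\ip{\ell_t+b_t}{p_t}=\E\ip{\hat\ell_t}{p_t}$. By Lemma~\ref{lem:pot}(a), $\Phi(y_1)\le\lambda w$ and
\[
-\Phi(y_{T+1})\le\frac H\eta+\sum_ta_t\ip{\hat\ell_t}{q_X}
\le\frac H\eta+\sum_ta_t\bigl[\ell_t(X)+\delta LD+B_t+\ip{z_t}{q_X}\bigr].
\]
Rearranging and adding $\sum_ta_tB_t$ to both sides gives the main inequality.

If $X$ is $\F_t$-measurable, then $\E\ip{z_t}{q_X}=0$. For general $X$, use the potential with no tilt and an arbitrary rate $\eta'>0$. By (a) and repeated use of (b),
\[
\mathcal N\le\frac H{\eta'}+\E\,\Phi\Bigl(\sum_ta_tz_t\Bigr)\le\frac H{\eta'}+\frac{\eta'}2\sum_ta_t^2\sigma_t^2.
\]
Optimizing over $\eta'$ completes the proof.
\end{proof}

\subsection{Static regret guarantees}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stat}]
Choose
\begin{equation}\label{eq:Hstat}
\delta=T^{\mu-1/2},\qquad H=n(\tfrac12-\mu)\log T,
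\end{equation}
and take $a_t\equiv1$, $\eta=\sqrt{2H/S_2}$ and $\lambda=\sqrt T$. Apply Proposition~\ref{prop:template} to a minimizer $X$ of $\sum_t\ell_t$. Since $\sum_tB_t^2=o(S_2)$, the first two terms add up to $(1+o(1))\sqrt{2HS_2}$. The point $X$ is deterministic when $\chi=1$, so $\mathcal N\le(\chi-1)\sqrt{2HS_2}$. The remaining terms add up to $2\sum_tB_t+O(\sqrt{S_2})$. Since $H\to\infty$, this gives \eqref{eq:stat} as an upper bound.
\end{proof}

\subsection{Dynamic regret guarantees}\label{app:dyn}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
For this proof, set $\ell_c=0$ when $c\notin[1,T]$, and let $X_c$ be the lexicographically smallest minimizer of $\ell_c$. Apply Proposition~\ref{prop:template} to the copy anchored at $c$, with $X=X_c$. Either hypothesis gives $\mathcal N=0$. Only anchors with $1-h<c<T+h$ are used, and there are at most $T+2h$ of them. We sum over these anchors, using $\sum_ck_{t-c}=1$ and $\sum_ck_{t-c}p_t^c=\pi_t$. It remains to bound the total loss of the comparators:
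\begin{align*}
\sum_c\sum_tk_{t-c}\ell_t(X_c)=\sum_{c\in\Z}\sum_sk_s\ell_{c+s}(X_c)
&\le\sum_{c\in\Z}\min\ell_c+\sum_sk_s\sum_{c\in\Z}\sn{\ell_{c+s}-\ell_c}.
\end{align*}
At most $2|s|$ pairs $(c,c+s)$ have exactly one index in $[1,T]$. So the innermost sum has expectation at most $V|s|^\gamma+2R|s|$, which proves the main claim.

For the last claim, extend the losses instead by $\ell_1$ to the left and by $\ell_T$ to the right. Put $d_j=\sn{\ell_{j+1}-\ell_j}$ and $e_j=\min\ell_{j+1}-\min\ell_j$, so that $|e_j|\le d_j$. For $s>0$,
\[
\ell_t(X_{t-s})-\min\ell_t\le\sum_{j=t-s}^{t-1}(d_j-e_j),
\qquad
\ell_t(X_{t+s})-\min\ell_t\le\sum_{j=t}^{t+s-1}(d_j+e_j).
\]
All summands are nonnegative. Adding both inequalities and summing over $t$ gives at most $2s\sum_jd_j\le2sV$. Since $k_s=k_{-s}$, the comparators' total loss exceeds $\sum_t\min\ell_t$ by at most $V\sum_sk_s|s|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dyn}]
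Let
\begin{equation}\label{eq:Hdyn}
\zeta=\frac{1-\nu-2\gamma\mu}{2\gamma+1},\qquad\delta=T^{-\zeta},\qquad H=n\zeta\log T.
\end{equation}
Put $I=\int_0^1(1-x^\gamma)^2dx=2\gamma^2/[(\gamma+1)(2\gamma+1)]$, and define $\theta,h>0$ by
\begin{equation}\label{eq:calib}
\theta^2hI=\chi H,\qquad\theta S_1=Vh^\gamma.
\end{equation}
Then $(\theta S_1)^{2\gamma+1}=(\chi HS_1^2/I)^\gamma V$, so $\theta S_1$ equals the first term of \eqref{eq:dyn}. Also
\[
\theta S_1\asymp T^{1-\zeta}(\log T)^{\gamma/(2\gamma+1)},
\qquad h=T^{2(1+\mu-\nu)/(2\gamma+1)+o(1)}.
\]
Hence $h\to\infty$, $\theta\to0$ and $\delta T=o(\theta S_1)$. The two inequalities in \eqref{eq:range} give $h=o(\theta S_1)$ and $\theta S_1=o(T)$. In the additional case $\chi=\gamma=1$, $\nu=0$, we still have $h=o(T)$ because $\mu<1/2$, and the term $2Rh$ is absent.

Apply Proposition~\ref{prop:dyn} with the window \eqref{eq:window} and
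\[
\lambda=\|k\|_2,\qquad\eta_c=\frac{\sqrt{2H}}{\|k\|_2\,\sigma(c+h)^\mu}.
\]
We have $\sigma_t\le\sigma(c+h)^\mu$ whenever $k_{t-c}>0$. The sum over anchors is therefore at most
\[
\sqrt{2H}\,\|k\|_2\Bigl[\sum_{1-h<c<T+h}\sigma(c+h)^\mu+\frac1\sigma\sum_tB_t^2\Bigr]
\sim\sqrt{2H}\,\|k\|_2\,S_1.
\]
By Riemann summation and \eqref{eq:calib}, $\sum_s\kappa_s^2\sim2hI/\chi=2H/\theta^2$. Moreover, $|s/h|^\gamma=1-\kappa_s$ on the support of $k$. Thus
\[
\sqrt{2H}\,\|k\|_2\,S_1\sim\theta S_1\frac{\sum_s\kappa_s^2}{\sum_s\kappa_s},
\qquad
V\sum_sk_s|s|^\gamma=\theta S_1\frac{\sum_s\kappa_s(1-\kappa_s)}{\sum_s\kappa_s}.
\]
The two right-hand sides add up to $\theta S_1$. The tilt costs $O(T\|k\|_2)=O(\theta S_1/\sqrt H)$, so the whole second line of Proposition~\ref{prop:dyn} is $o(\theta S_1)$.
\end{proof}

\subsection{Guarantees with unknown parameters}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
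Let $\rho_t=\sn{\hat\ell_t}$, $A_t=1+\sum_{t'\le t}\rho_{t'}^2$ and $L_t^j=\sum_{t'\le t}\ip{\hat\ell_{t'}}{\pi_{t'}^j}$. By Jensen's inequality, $F_t(\eps)=-\eps^{-1}\log\sum_jv_je^{-\eps L_t^j}$ is nonincreasing in $\eps$. All losses $\ip{\hat\ell_t}{\pi_t^j}$ lie in $[-\rho_t,\rho_t]$, so Hoeffding's lemma and the trivial bound give
\[
\ip{\hat\ell_t}{\pi_t}\le F_t(\eps_t)-F_{t-1}(\eps_t)+\min\{\eps_t\rho_t^2/2,\,2\rho_t\}.
\]
The minimum is at most $3\rho_t^2/\sqrt{A_t}$: use its first entry if $\rho_t^2\le A_{t-1}$, and its second otherwise. These quantities sum to at most $6\sqrt{A_T}$. Since $\eps_t$ is nonincreasing, the other terms sum to at most $F_T(\eps_T)$. Hence, for every $j$,
\[
\sum_t\ip{\hat\ell_t}{\pi_t}\le L_T^j+\bigl(6+\log(1/v_j)\bigr)\sqrt{A_T}.
\]
By Assumption~\ref{asm} and \eqref{eq:model}, $\E\sqrt{A_T}=O(\sqrt{S_2})$.

Round the tuning used in either proof above to the grid with $m=\lceil\log^2T\rceil$. The resulting indices are $O(\log^3T)$, so $\log(1/v_j)=O(\log\log T)$. Rounding changes $\eta,\lambda,h$ by factors $1+o(1)$, and it changes the exponents used by the policy by $o(1/\log T)$. Therefore $x^{-\mu}$ changes by a factor $1+o(1)$, uniformly over $1\le x\le3T$, and the Riemann sums of the window keep their limits. So the charged loss of the rounded policy obeys the same asymptotic bound.

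The charged loss of \eqref{eq:master} is larger by at most $O(\sqrt{S_2}\log\log T)$ in expectation. This is $o(\sqrt{HS_2})$. In the dynamic case it is also $o(\theta S_1)$, because $\theta\asymp\sqrt{H/h}$, $h=o(T)$ and $S_1\asymp\sqrt{TS_2}$. The lower bounds of Appendix~\ref{app:lower} complete the proof.
\end{proof}

\section{Derivations for the lower bounds}\label{app:lower}

In each of \eqref{eq:stat} and \eqref{eq:dyn}, the first term has order $T^a(\log T)^b$ with $a,b>0$. The second has order $T^{1-\beta}$ or is $O(\log T)$. One term is thus negligible compared with the other, and it suffices to prove a lower bound for each separately. All the environments used for Theorem~\ref{thm:dyn} satisfy \eqref{eq:var} surely, and not only in expectation.

\subsection{Preliminary results}
For $0<A\le R$, take a largest set $\{x^1,\dots,x^N\}\subset\K$ with pairwise distances at least $2A/L$. Then $N\asymp A^{-n}$ as $A\to0$. The tents $\phi_i(x)=(1-L\|x-x^i\|_2/A)_+$ are positive on disjoint balls. Any combination of them with coefficients in $[-A,A]$ therefore satisfies Assumption~\ref{asm}. We call the indices $i$ \emph{arms}, and we let $i_t$ be the arm whose ball contains $x_t$, or arm $1$ if there is none.

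\para{The bias term}
Suppose that $B>0$ and $\beta<1$, since otherwise this term is negligible. Fix a small $A$, put $a_t=\min\{A,2B_t\}$, and draw an arm $J$ uniformly. Let $\ell_t=-a_t\phi_J$ and $\hat\ell_t\equiv-a_t/2$, so the bias is at most $B_t$. The models do not depend on $J$. Hence both regrets, averaged over $J$, are at least
\[
(1-1/N)\sum_ta_t\sim2(1-1/N)\sum_tB_t.
\]
The sum in \eqref{eq:var} is at most $\sum_{t\le s}a_t$. If $\gamma=1$, this is at most $As$, and we take $A\le V_0$. If $\gamma<1$, it is at most $2Bs^\gamma/\gamma$ because $\beta\ge1-\gamma$, while $V\to\infty$. So \eqref{eq:var} holds for large $T$. Letting $T\to\infty$ and then $A\to0$ gives the bias term.

\para{Sign environments}
In the rest of the appendix, $H$ is given by \eqref{eq:Hstat} or \eqref{eq:Hdyn}, as appropriate. We construct vectors $Y_t\in\{\pm1\}^N$, independently of the learner's actions, with conditional means $m_t=\E[Y_t\mid\F_t]$ satisfying $\sn{m_t}\le\bar m$ for some $\bar m\to0$. With $A=\sigma_T\bar m$, we put
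\begin{equation}\label{eq:embed}
\ell_t=-\frac{\sigma_t}{1+\bar m}\sum_im_t^i\phi_i,
\qquad
\hat\ell_t=-\frac{\sigma_t}{1+\bar m}\sum_iY_t^i\phi_i.
\end{equation}
These models are unbiased and $\sn{z_t}\le\sigma_t$. In every construction we will have $A=\delta\,T^{o(1)}$, and hence
\[
\log N\sim H.
\]
When the losses are random but drawn in advance, a lower bound on the average regret yields the same bound for some oblivious environment.

The next lemma is a standard likelihood-ratio estimate; part (c) is the converse argument of \cite{VH}.

\begin{lemma}\label{lem:lr}
Let $P$ be the law of a finite string of independent signs $Y_t$ with means $m_t$, let $P_0$ be the uniform law, and put $\varrho=dP/dP_0$ and $u=\frac12\sum m_t^2$. Suppose that $\max|m_t|\to0$ and $u\le H$, and fix $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] $P(\log\varrho>u+\xi H)\to0$ and $P_0(\log\varrho<-u-\xi H)\to0$.
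\item[(b)] If $u\le\xi^2H/40$, then $P(\log\varrho>\xi H)\le e^{-2H}$ for large $T$.
\item[(c)] Let $\log M\ge u+\xi H$ and let $J$ be uniform on $\{1,\dots,M\}$. Given $J$, let $Z^1,\dots,Z^M$ be independent, with law $P$ for $Z^J$ and $P_0$ for the others. A guess of $J$ based on these strings and on independent information is correct with probability $o(1)$, uniformly over guesses.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $u=0$ is trivial. Otherwise, write
\[
\log\varrho=\sum\bigl[\tfrac12\log(1-m_t^2)+Y_t\operatorname{artanh}m_t\bigr].
\]
Its mean is $(1+o(1))u$ under $P$ and $-(1+o(1))u$ under $P_0$. By Hoeffding's inequality, under either law and for large $T$, a deviation of size $r$ in a given direction has probability at most $e^{-r^2/(5u)}$. Taking $r=\xi H/2$ gives (a) and (b).

For (c), let $\Lambda=e^{u+\xi H/2}$, let $\hat J$ be the guess, and let $\E_0$ denote expectation when all the strings are uniform. Then
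\[
\mathbb P\bigl(\hat J=J,\ \varrho(Z^J)\le\Lambda\bigr)
=\frac1M\sum_j\E_0\bigl[\varrho(Z^j)\,\mathbf1\{\hat J=j,\ \varrho(Z^j)\le\Lambda\}\bigr]\le\frac\Lambda M\to0,
\]
and $P(\varrho>\Lambda)\to0$ by (a).
\end{proof}

\subsection{Static regret: oblivious losses}
Fix a small $\xi>0$ and let $\alpha=\sqrt{2(1-2\xi)H/S_2}$. Draw an arm $J$ uniformly. Given $J$, let all signs be independent, with $m_t^J=\alpha\sigma_t$ and $m_t^i=0$ for $i\ne J$. Here $\bar m=\alpha\sigma_T\asymp\sqrt{\log T/T}$ and $u=(1-2\xi)H$. By Lemma~\ref{lem:lr}(c), $\mathbb P(i_t=J)\to0$ uniformly in $t$. Comparing with the action $x^J$ gives
\[
\E\Reg(T)\ge(1-o(1))\,\alpha S_2=(1-o(1))\sqrt{2(1-2\xi)HS_2}.
\]
Letting $\xi\to0$ proves Theorem~\ref{thm:stat} for $\chi=1$.

We also record that, for independent uniform signs $Y_t^i$,
\begin{equation}\label{eq:max}
\E\max_i\sum_t\sigma_tY_t^i\ge(1-o(1))\sqrt{2HS_2}.
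\end{equation}
Indeed, let $P$ be the law of the string of arm $J$ above, and let $E$ be the event $\sum_t\sigma_tY_t\ge(1-\xi)\alpha S_2$. Chebyshev's inequality gives $P(E)\to1$. By Lemma~\ref{lem:lr}(a), $P_0(E)\ge\frac12e^{-(1-\xi)H}$ for large $T$. Thus $NP_0(E)\to\infty$, and some uniform string lies in $E$ with probability tending to one. The negative part of the maximum has expectation at most $\sqrt{S_2}$, so \eqref{eq:max} follows on letting $\xi\to0$.

\subsection{Static regret: adaptive losses}
We use a time reversal in the spirit of Burke's output theorem for queues \cite{Bur}. Let $\eps=\log T/\sqrt T$. The arms are independent copies of the following process.

Let $Y_1,\dots,Y_T$ be independent uniform signs. Independently, draw $W_{T+1}\in\Z+\frac12$ from the law $\omega(s)\propto(1-\eps)^{|s|}$. For $t=T,\dots,1$, set $W_t=W_{t+1}+Y_t$, with one exception: if $Y_t=\sgn W_{t+1}$, then with probability $\eps$, using a fresh coin, set $W_t=W_{t+1}$ instead. This is the Metropolis chain for $\omega$, so every $W_t$ has law $\omega$. For $s>0$,
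\[
\mathbb P(W_t=s,\,Y_t=-1)=\tfrac12\omega(s+1)=\tfrac12(1-\eps)\,\omega(s).
\]
By symmetry, $\E[Y_t\mid W_t]=m_t$, where $m_t=\eps\sgn W_t$.

The variables $(W_{t'},Y_{t'})_{t'<t}$ are generated from $W_t$ with fresh randomness. Given $W_t$, they are therefore independent of $(Y_t,W_{t+1})$. It follows that an adversary can run the process forward in time, with $W_t$ as its private state, and that $\E[Y_t\mid\F_t]=m_t$. So \eqref{eq:embed}, with $\bar m=\eps$, defines an adaptive environment.

The state $W_t$ is symmetric and independent of $Y_1,\dots,Y_{t-1}$. Consequently, \emph{the expected loss of every learner is zero at every stage}.

To bound the loss of the best arm, let $\mathbf Y$ denote the signs of all arms at all stages. By construction,
\[
\E[W_t-W_{t+1}\mid\mathbf Y,W_{t+1}]=Y_t-\tfrac\eps2(Y_t+\sgn W_{t+1}).
\]
With $U_t=2W_t-m_t$, this gives
\[
\E[m_t\mid\mathbf Y]=(2-\eps)Y_t+\E[U_{t+1}-U_t\mid\mathbf Y].
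\]
Let $i^*$ maximize $\sum_t\sigma_tY_t^i$; it is a function of $\mathbf Y$. Since $\sigma_t$ is nondecreasing, summation by parts yields
\[
\E\sum_t\sigma_tm_t^{i^*}\ge(2-\eps)\,\E\max_i\sum_t\sigma_tY_t^i-2\sigma_T\max_{t\le T+1}\E\max_i|U_t^i|.
\]
The law $\omega$ has geometric tails, so $\E\max_i|U_t^i|=O(\eps^{-1}\log N)=O(\sqrt T)$. The last term is thus $O(\sqrt{S_2})$. By \eqref{eq:max}, $\E\Reg(T)\ge(2-o(1))\sqrt{2HS_2}$, which completes the proof of Theorem~\ref{thm:stat}.\qed

\subsection{Dynamic regret: the common construction}\label{app:common}
Take $\theta,h,I$ from Section~\ref{app:dyn} and let $\bar m=\theta$. Fix $\xi\in(0,1/20)$ and an integer $K\ge40/(\xi^2I)$. Divide time into \emph{blocks} of $\tau=\lfloor h/K\rfloor$ stages. For $l=0,\dots,K$, put
\[
\theta_l=(1-4\xi)\,\theta\,\bigl[1-(1-l/K)^\gamma\bigr],\qquad u_l=\tau\theta_l^2/2.
\]
An arm is \emph{at level $l$} in a block if its signs have conditional mean $\theta_l$ throughout the block. By \eqref{eq:calib} and comparison of a sum with an integral,
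\begin{equation}\label{eq:info}
u_l\le\frac H{KI}\le\frac{\xi^2H}{40},
\qquad
\sum_{l=1}^Ku_l\le(1-4\xi)^2\,\frac{\theta^2h}2\Bigl(I+\frac1K\Bigr)\le(1-7\xi)\frac{\chi H}2.
\end{equation}

We first check that \eqref{eq:var} holds for large $T$ whenever every arm's level changes by at most one between consecutive blocks. Let $\Delta_t=\lceil(t+s)/\tau\rceil-\lceil t/\tau\rceil$. Since $x\mapsto x^\gamma$ is subadditive,
\[
\sn{\ell_{t+s}-\ell_t}\le(1-4\xi)\,\theta\sigma_t(\Delta_t/K)^\gamma+\theta(\sigma_{t+s}-\sigma_t).
\]
The average of $\Delta_t$ over a block is $s/\tau$. By Jensen's inequality, the first terms sum to at most
\[
(1-4\xi)\,\theta\Bigl(\frac s{K\tau}\Bigr)^\gamma\sum_{b\le\lceil T/\tau\rceil}\tau\sigma_{b\tau}=(1-4\xi+o(1))\,Vs^\gamma.
\]
The second terms sum to at most $\theta\sigma_Ts\le\theta\sigma_TT^{1-\gamma}s^\gamma=O((h/T)^\gamma)\,Vs^\gamma$. Both estimates are uniform in $s$, and $h=o(T)$, so \eqref{eq:var} follows.

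Now form $2K$ disjoint pools of $N'=\lfloor N/(2K)\rfloor$ arms, so that $\log N'\sim H$. For each block $b\ge K$, run an independent copy of a \emph{module} on pool $b\bmod 2K$ during blocks $b-K+1,\dots,b+K-1$, continuing past $T$ if necessary. Arms outside a running module emit independent uniform signs. In a module, certain arms, called \emph{climbers}, pass through levels $1,2,\dots,l,l-1,\dots,0$ for some $l\le K$, starting in the module's first block. All other arms stay at level $0$. So levels change by at most one per block. We will construct modules with two properties:
\begin{enumerate}
\item[(P1)] With probability $1-o(1)$, some climber reaches level $K$.
\item[(P2)] An arm chosen on the basis of all the module's signs and independent information is a climber with probability $o(1)$, uniformly over choices.
\end{enumerate}

These properties imply the lower bound. Let $t$ lie in a block $b\ge K$. By (P1), $\max_im_t^i=\theta_K$ with probability $1-o(1)$. At most $2K$ modules are running, so (P2) gives $m_t^{i_t}=0$ with probability $1-o(1)$. The expected regret at stage $t$ is thus at least $(1-o(1))\sigma_t\theta_K$, uniformly in $t$. Earlier stages have nonnegative regret, and $\sum_{t\le h}\sigma_t=o(S_1)$. Hence
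\[
\E\DynReg(T)\ge(1-4\xi-o(1))\,\theta S_1,
\]
and letting $\xi\to0$ gives the first term of \eqref{eq:dyn}.

\subsection{Dynamic regret: oblivious losses}
Let $\chi=1$. Choose a single climber uniformly in advance and let it rise to level $K$, with all signs independent. Then (P1) is immediate. By \eqref{eq:info}, the climber's string has $u\le2\sum_lu_l\le(1-7\xi)H$. So (P2) follows from Lemma~\ref{lem:lr}(c) with $M=N'$.

\subsection{Dynamic regret: adaptive losses}
Let $\chi=2$, so that $\sum_lu_l\le(1-7\xi)H$. Number the module's blocks $1,\dots,2K-1$. Let $P_l$ be the law of $\tau$ independent signs of mean $\theta_l$, and let $\varrho_l=dP_l/dP_0$. For $1\le l\le K$, set
\[
p=e^{-4\xi H},\qquad
M_l=\bigl\lceil e^{u_1+\dots+u_{l-1}+\xi H}\bigr\rceil,\qquad
r_l=\begin{cases}e^{-u_l-\xi H/K}&\text{if }l<K,\\0&\text{if }l=K.\end{cases}
\]
Define the following functions of strings $y_1,\dots,y_l\in\{\pm1\}^\tau$:
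\begin{align*}
C_l&=p\prod_{l'<l}\min\{\varrho_{l'}(y_{l'}),r_{l'}\}\cdot(\varrho_l(y_l)-r_l)_+\,\mathbf1\{\varrho_l(y_l)\le e^{\xi H}\},\\
G_l&=1-p-\sum_{l'<l}(M_{l'}-1)\,C_{l'}.
\end{align*}
We have $M_lC_l\le2e^{-2\xi H}$. Hence $G_1\ge\dots\ge G_{K+1}>0$ for large $T$.

\para{The module}
For each $l\le K$, independently, draw a secret index $J_l$ uniformly from $\{1,\dots,M_l\}$. Create $M_l$ \emph{streams} $Z^{l,j}$ of independent signs, drawn in real time during blocks $l+1,\dots,2K-1$. The stream $Z^{l,J_l}$ runs through levels $l-1,l-2,\dots$ and stays at $0$ once it gets there. All the other streams are at level $0$.

Each arm independently starts as a climber with probability $p$, and is \emph{idle} otherwise. An arm may later receive a label $(l,j)$, after which it copies the stream $Z^{l,j}$. An unlabelled arm draws its own signs. In block $l\le K$, these have law $P_l$ for a climber that is still rising, and law $P_0$ for an idle arm. At the end of this block, each such arm, having emitted $y_1,\dots,y_l$, is treated as follows, with fresh coins:
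\begin{enumerate}
\item A rising climber keeps rising with probability $\min\{1,r_l/\varrho_l(y_l)\}$, and stops otherwise.
\item If it stops and $\varrho_l(y_l)\le e^{\xi H}$, it receives the label $(l,J_l)$.
\item If it stops and $\varrho_l(y_l)>e^{\xi H}$, it is marked as a \emph{stray}. It then descends one level per block to level $0$, with its own independent signs.
\item An unlabelled idle arm receives each label $(l,j)$ with $j\ne J_l$ with probability $C_l/G_l$, and stays unlabelled otherwise.
\end{enumerate}
The probabilities in (4) sum to $1-G_{l+1}/G_l<1$. Idle arms that are never labelled go on emitting uniform signs. Each arm's level is fixed before the block begins, from past signs and private randomness, and it follows the pattern required in Section~\ref{app:common}. So this is an adaptive environment with unbiased models.

\para{Verification of (P1)}
By Lemma~\ref{lem:lr}(a), $P_0(\varrho_l\ge r_l)\to1$ for each $l<K$. Each arm therefore reaches level $K$, independently of the others, with probability
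\[
p\prod_{l<K}\E_{P_0}\min\{\varrho_l,r_l\}\ge(1-o(1))\,p\prod_{l<K}r_l\ge(1-o(1))\,e^{-(1-2\xi)H}.
\]
Since $\log N'\sim H$, property (P1) follows.

\para{Verification of (P2)}
By \eqref{eq:info} and Lemma~\ref{lem:lr}(b), a stray exists with probability at most $N'Ke^{-2H}=o(1)$.

Define the \emph{record} of an arm as the signs that it drew itself, together with its label or stray mark, if any. We claim that the law of a record, given $\mathbf J=(J_1,\dots,J_K)$, does not depend on $\mathbf J$. We compute densities with respect to the uniform law of $(y_1,\dots,y_l)$.

By rules (1) and (2), the density of emitting these strings and receiving the label $(l,J_l)$ is $C_l$. By induction on $l$ and rule (4), the density of emitting them as an idle arm that is still unlabelled in block $l$ is $G_l$. Each label $(l,j)$ with $j\ne J_l$ thus has density $G_l\cdot C_l/G_l=C_l$ as well. The records of strays and of arms that are never labelled have laws that do not involve $\mathbf J$. This proves the claim.

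Given $\mathbf J$, the records are independent of one another and of the streams. By the claim, the collection of all records is therefore independent of $(\mathbf J,(Z^{l,j})_{l,j})$. Moreover, the module's signs are a function of the records and the streams.

Consider now any rule for choosing an arm. Let $\hat J_l=j$ if the chosen arm has label $(l,j)$, and let $\hat J_l=1$ if it has no label of this form. If the chosen arm is a climber and is not a stray, then $\hat J_l=J_l$ for some $l$. The stream $Z^{l,J_l}$ has $u=u_1+\dots+u_{l-1}$, and $\log M_l\ge u+\xi H$. Lemma~\ref{lem:lr}(c) gives $\mathbb P(\hat J_l=J_l)=o(1)$. A union bound over the $K$ values of $l$ proves (P2), and completes the proof of Theorem~\ref{thm:dyn}.\qed

\end{document}
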